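# A short proof of the approximation guarantees for bucket pivoting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bucket Pivot Algorithm with parameter $\beta=\frac14$ fits a bucket order to pairwise preferences at an expected cost of at most 9 times the optimum, and at most 5 times the optimum if the preferences obey the triangle inequality. We derive these bounds of Ukkonen, Puolamäki, Gionis and Mannila from one inequality and an induction, without classifying triangles. We also show that neither constant can be lowered for this algorithm and this parameter.

*Keywords:* Approximation algorithms; Randomized algorithms; Ranking with ties

## 1. Introduction and problem definition

A *bucket order* on $M=\{1,\dots,m\}$ splits $M$ into a sequence of disjoint sets, called buckets. Its *bucket matrix* $B$ has $B(u,v)=1$, $\frac12$ or $0$ according as the bucket of $u$ is earlier than, equal to, or later than that of $v$. A *pair order matrix* is any $C\in[0,1]^{M\times M}$ with $C(u,v)+C(v,u)=1$ for all $u,v$. It satisfies the *triangle inequality* if $C(u,v)\le C(u,x)+C(x,v)$ for all $u,x,v$.

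**Problem OPTIMAL-BUCKET-ORDER.** For a pair order matrix $C$, minimize
$$c(B,C)=\sum_{u,v\in M}|B(u,v)-C(u,v)|$$
over all bucket matrices $B$.

Gionis et al. [5] proposed the Bucket Pivot Algorithm for this problem, extending the pivot algorithm of Ailon, Charikar and Newman [1]. Ukkonen et al. [6] proved the ratios 9 and 5 and left their tightness open. Their proof sorts triangles of items into seven classes and singles out three harmful ones. It then decomposes the algorithm's cost and the optimal cost using probabilities of events over the whole recursion. Finally it maximizes a cost ratio for each harmful class, and repeats this under the triangle inequality. We know of no later proof.

The proof below bounds the cost of one pair directly. If the pivot treats a pair worse than the optimum does, then the optimum pays at least $\frac14$ on one of the two pairs that join it to the pivot. Charging each of these two pairs four times its cost gives $9=1+4+4$. Under the triangle inequality, charging twice the cost is enough, which gives $5=1+2+2$.

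Several ingredients are known. Accounting for one pivot step at a time by summing over triples is due to van Zuylen and Williamson [7]; see also Chawla et al. [4, Lemma 4]. Ailon and Mohri [2] bound the disagreement of quicksort with a reference ranking by twice that of its input, and our charging is in the same spirit. The rounded matrix $D$ below is the utopian matrix of Aledo et al. [3]. Our contribution is Lemma 2.1 and its sharpening under the triangle inequality, which replace the analysis by classes, together with the lower bounds. No cited result is used in the proofs.

## 2. The algorithm and a short analysis

We fix $\beta=\frac14$, as in the theorems of [6]. The algorithm then depends on $C$ only through the rounded matrix
$$D(u,v)=\begin{cases}0&\text{if } C(u,v)<\frac14,\\ \frac12&\text{if } \frac14\le C(u,v)\le\frac34,\\ 1&\text{if } C(u,v)>\frac34,\end{cases}$$
which also satisfies $D(u,v)+D(v,u)=1$. For $p\in M$, let $L_p$, $S_p$ and $R_p$ consist of the items $u$ with $D(p,u)=0$, $\frac12$ and $1$, respectively. In particular $p\in S_p$.

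> **Algorithm 1 (Bucket Pivot, $\beta=\frac14$).** If $M$ is empty, output no buckets. Otherwise draw a pivot $p$ uniformly from $M$. Output the result of a recursive call on $L_p$, then the bucket $S_p$, then the result of a recursive call on $R_p$.

Let $A_p$ be the bucket matrix of the sequence $(L_p,S_p,R_p)$. We say that $p$ *settles* the pair $(u,v)$ unless $u$ and $v$ are both in $L_p$ or both in $R_p$. If the first pivot is $p$, each pair that it settles has the value $A_p(u,v)$ in the output, and the other pairs are left to the recursive calls.

Fix any bucket matrix $B$, and put
$$w(u,v)=|B(u,v)-C(u,v)|,\qquad w_p(u,v)=\begin{cases}w(u,v)&\text{if $p$ settles }(u,v),\\0&\text{otherwise.}\end{cases}$$
Both are symmetric in $u$ and $v$. Each entry of $D$ is within $\frac14$ of the corresponding entry of $C$, and distinct values in $\{0,\frac12,1\}$ are at least $\frac12$ apart. Hence
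$$w(u,v)\ge|D(u,v)-C(u,v)|,\qquad\text{and}\qquad w(u,v)\ge\tfrac14\ \text{ if }B(u,v)\ne D(u,v).\tag{1}$$

In the following lemma the items $p,u,v$ need not be distinct.

**Lemma 2.1.** *If $p$ settles $(u,v)$, then with $\kappa=4$,*
$$|A_p(u,v)-C(u,v)|\le w_p(u,v)+\kappa\,w_u(v,p)+\kappa\,w_v(p,u).\tag{2}$$

**Proof.** If $A_p(u,v)$ equals $B(u,v)$ or $D(u,v)$, then by (1) the left side is at most $w(u,v)=w_p(u,v)$. So assume that it differs from both.

First, $v$ settles $(p,u)$. Indeed, suppose that $p,u\in R_v$. Then $v\in L_p$, and $u\notin L_p$ because $p$ settles $(u,v)$. Thus $A_p(u,v)=0=D(u,v)$, a contradiction. The case $p,u\in L_v$ is the mirror image. In the same way $u$ settles $(v,p)$, so the right side of (2) equals
$$w(u,v)+\kappa\bigl(w(p,u)+w(p,v)\bigr).\tag{3}$$

Second, $B$ differs from $D$ at $(p,u)$ or at $(p,v)$. Otherwise $B$ and $A_p$ would agree on whether $u$ is before, tied with, or after $p$, and likewise for $v$. As $u$ and $v$ are neither both before $p$ nor both after $p$, these positions determine their relative order, and we would get $B(u,v)=A_p(u,v)$. By (1), therefore,
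$$w(p,u)+w(p,v)\ge\tfrac14.\tag{4}$$

For $\kappa=4$ the quantity (3) is thus at least 1, while the left side of (2) is at most 1. $\square$

**Theorem 2.2.** *For every pair order matrix $C$, the expected cost of Algorithm 1 is at most 9 times the optimum.*

**Proof.** Let $\kappa=4$ and $\alpha=1+2\kappa$. Write $F(X)$ for the expected cost of the algorithm on $C$ restricted to $X\subseteq M$. We show by induction on $m$ that $F(M)\le\alpha\,c(B,C)$ for every bucket matrix $B$. The case $m=0$ is trivial.

The sets $L_p$ and $R_p$ are smaller than $M$, and $B$ restricts to a bucket matrix on each. The pairs inside these sets are exactly those that $p$ does not settle. So the induction hypothesis gives
$$F(L_p)+F(R_p)\le\alpha\,c(B,C)-\alpha\sum_{u,v}w_p(u,v).$$
Add the cost of the settled pairs, bounded by (2), and average over $p$:
$$F(M)\le\alpha\,c(B,C)+\frac1m\sum_{p,u,v\in M}\Bigl(w_p(u,v)+\kappa\,w_u(v,p)+\kappa\,w_v(p,u)-\alpha\,w_p(u,v)\Bigr).$$
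Renaming the indices shows that $w_p(u,v)$, $w_u(v,p)$ and $w_v(p,u)$ have the same sum over all triples. Since $\alpha=1+2\kappa$, the last term vanishes. $\square$

The triangle inequality allows us to halve $\kappa$.

**Theorem 2.3.** *If the pair order matrix $C$ satisfies the triangle inequality, the expected cost of Algorithm 1 is at most 5 times the optimum.*

**Proof.** The triangle inequality passes to subsets of $M$, so by the induction above it suffices to prove (2) with $\kappa=2$. As in Lemma 2.1, we may assume that $A_p(u,v)$ differs from $B(u,v)$ and $D(u,v)$. Then the right side of (2) is (3), and (4) holds.

If $|A_p(u,v)-B(u,v)|=\frac12$, the left side of (2) is at most $w(u,v)+\frac12$, and (4) finishes the proof.

Otherwise, exchanging $u$ and $v$ if necessary, we have $A_p(u,v)=1$ and $B(u,v)=0$. Then $C(u,v)=w(u,v)$, the left side of (2) is $1-w(u,v)$, and (2) becomes
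$$w(u,v)+w(p,u)+w(p,v)\ge\tfrac12.\tag{5}$$
Since $A_p(u,v)=1$, we have $u\in L_p$ or $v\in R_p$. Transposing all matrices and exchanging $u$ and $v$ turns one alternative into the other, so assume $u\in L_p$. Then $v\notin L_p$, and so $C(p,u)<\frac14\le C(p,v)$.

In $B$ the item $v$ is before $u$, so $p$ is before $u$ or $v$ is before $p$. In the first case $w(p,u)=1-C(p,u)>\frac34$. In the second, $w(p,v)=C(p,v)\ge\frac14$, and by (1) and the triangle inequality,
$$w(p,u)+w(u,v)\ge C(p,u)+C(u,v)\ge C(p,v)\ge\tfrac14.$$
In both cases (5) follows. $\square$

We close with the question of tightness raised in [6]. Each example alters one pair of a consistent input, like the familiar example of a clique minus an edge for pivoting in correlation clustering.

**Proposition 2.4.** *Neither the constant 9 in Theorem 2.2 nor the constant 5 in Theorem 2.3 can be replaced by a smaller one.*

**Proof.** Let $m\ge5$. In both examples the first pivot is $1$ or $m$ with probability $2/m$.

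For the first, let $C(u,v)=1$ for all $u<v$, except that $C(1,m)=\frac34$. Every bucket matrix pays at least $\frac12$ in total on $(1,m)$ and $(m,1)$, and the order $1,2,\dots,m$ pays exactly $\frac12$ overall. A first pivot $1$ or $m$ creates the bucket $\{1,m\}$ and puts all other items on one side of it, at a further cost of $2(m-2)$. The ratio of the expected cost to the optimum is therefore at least
$$\frac{\frac12+\frac2m\cdot2(m-2)}{\frac12}=9-\frac{16}m .$$

For the second, let $C(u,v)=\frac12$ for all $u<v$, except that $C(1,m)=\frac34+\frac1m$. For three distinct items, at most one term of the triangle inequality differs from $\frac12$, so the inequality holds; it is trivial when two items coincide. A single bucket costs $\frac12+\frac2m$, and every bucket matrix pays at least $\frac12-\frac2m>0$ on $(1,m)$ and $(m,1)$. A first pivot $1$ or $m$ separates the other of these two items from $2,\dots,m-1$, at a further cost of $m-2$. The ratio is therefore at least
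$$\frac{\frac12-\frac2m+\frac2m(m-2)}{\frac12+\frac2m}=\frac{5m-12}{m+4}.$$

The two lower bounds tend to 9 and 5 as $m\to\infty$. $\square$
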